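# A short proof of the efficiency of the NPMLE for interval censoring, case 2\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonparametric maximum likelihood estimator (NPMLE) of a distribution function on a compact interval, when each variable is only known to lie before, between or after two observation times. Geskus and Groeneboom showed that smooth functionals of the NPMLE are asymptotically normal and efficient. Their theorem assumes that the underlying density is bounded away from zero, and that the observation times stay apart and have a regular density whose marginals together cover the interval. We give an elementary proof under the same conditions. The integral equation is solved only at the true distribution, and no preliminary consistency theorem, rate theorem or Donsker theorem is used.

\*AMS subject classifications. 62G05, 62G20, 62N01.
Key words and phrases. interval censoring, nonparametric maximum likelihood, smooth functionals, asymptotic efficiency.

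## 1 Introduction

The time of an event is often known only through occasional inspections. An infection, for example, can be dated no more precisely than between the last negative and the first positive test. Two versions of the problem are usually distinguished.

**Case 1.** There is one inspection, which shows whether the event has already taken place.

**Case 2.** There are two inspections, which locate the event in one of three intervals.

For case 1, GROENEBOOM AND WELLNER (1992) proved that the mean of the NPMLE is asymptotically normal and efficient. HUANG AND WELLNER (1995) shortened the proof and treated other linear functionals.

In case 2 the efficient influence function is given only implicitly, by an integral equation. For observation times that stay apart, efficiency of the NPMLE is Theorem 4.3 of GROENEBOOM (1995), proved in GESKUS AND GROENEBOOM (1996, 1997). This is the theorem we prove here. Arbitrarily close observation times are treated in GESKUS AND GROENEBOOM (1999).

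The existing proof first establishes uniform consistency and, by entropy methods, a rate of convergence. It then solves the integral equation at the random, discontinuous NPMLE and derives uniform regularity bounds for the solution. The solution is approximated by a step function to which the score equations apply, and a Donsker theorem completes the argument. GROENEBOOM (2012) reviews these steps, and the recent account in GROENEBOOM (2025, Section 3) also works with an equation at the estimator. For general mixture models, VAN DE GEER (1997) works with convex combinations of the NPMLE and the true distribution.

We instead compare the NPMLE with two fixed distribution functions, one on each side of the true one. This device is due to NICKL (2007) and was applied to the Grenander estimator by SÖHL (2015, Lemma 1). In those papers it is combined with a Taylor expansion and a rate of convergence obtained beforehand. The unperturbed comparison is the classical starting point for consistency proofs, as in JEWELL (1982).

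Our contribution is to replace the Taylor expansion by a lower bound for the likelihood ratio that holds wherever the NPMLE may be. A single inequality then controls both the error of the linear approximation and the squared distance from the NPMLE to the truth. The tools are the contraction principle, Markov's inequality and the ordinary central limit theorem.

## 2 Interval censoring, case 2

Let $\mathcal F$ be the set of distribution functions of probability measures on $[0,M]$. We assume the following.

**(A1)** $X$ has distribution function $F_0\in\mathcal F$, with a density $f_0\ge c>0$ on $[0,M]$.

**(A2)** $(T,U)$ is independent of $X$, and its distribution $H$ has a bounded density $h$ on $\{0\le t<u\le M\}$. We put $h=0$ elsewhere. The marginal densities $h_1(x)=\int h(x,y)\,dy$ and $h_2(x)=\int h(y,x)\,dy$ satisfy $\inf_{[0,M]}(h_1+h_2)>0$.

We observe $n$ independent copies of $(T,U,\delta,\gamma)$, where $\delta=1_{\{X\le T\}}$ and $\gamma=1_{\{T<X\le U\}}$, and we write $\beta=1-\delta-\gamma$. Let $Q_0$ be the law of one observation and $Q_n$ the empirical measure. We write $Qg$ for $\int g\,dQ$; if $g$ depends on the sample, the sample is held fixed in this integral. The letter $C$ denotes constants that depend neither on $n$ nor on the sample.

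For $F\in\mathcal F$ put

$$q_F(t,u,\delta,\gamma)=\delta F(t)+\gamma\{F(u)-F(t)\}+\beta\{1-F(u)\},$$

and let $q_0=q_{F_0}$. With $D=F-F_0$ we have

$$q_F-q_0=\delta D(t)+\gamma\{D(u)-D(t)\}-\beta D(u).\tag{1}$$

Given $(T,U)$, the three outcomes have probabilities $q_0$, all of which are almost surely positive. So for bounded measurable $g$,

$$Q_0(g/q_0)=\int\{g(t,u,1,0)+g(t,u,0,1)+g(t,u,0,0)\}\,dH(t,u).\tag{2}$$

An NPMLE $\hat F_n$ is any measurable choice of a maximizer of $Q_n\log q_F$ over $\mathcal F$, and we write $\hat q=q_{\hat F_n}$. The likelihood involves only the values of $F$ at the observation times. The definition therefore covers the usual step function version, with any remaining mass placed in $(\max_i U_i,M]$.

We need just one, well-known, property of the estimator.

**Proposition 1.** *Almost surely, $\hat q>0$ at all observations, and $Q_n(q_G/\hat q)\le1$ for every $G\in\mathcal F$.*

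**Proof:** Positivity follows from $Q_n\log\hat q\ge Q_n\log q_0>-\infty$. Since $\mathcal F$ is convex, the function $s\mapsto Q_n\log\{(1-s)\hat q+sq_G\}$ on $[0,1)$ is maximal at $0$. Its right derivative there is $Q_n(q_G/\hat q)-1$. □

We also need to know that small values of $q_0$ are rare.

**Lemma 2.1.** *Under (A1) and (A2), for all $s>0$,*

$$Q_0\{q_0<s\}\le Cs^2\qquad\text{and}\qquad Q_0\big(q_0^{-3}1_{\{q_0\ge s\}}\big)\le C/s.$$

**Proof:** Given $(T,U)$, the three outcomes have probabilities at least $cT$, $c(U-T)$ and $c(M-U)$. An outcome contributes to $\{q_0<s\}$ only if its probability is less than $s$. Hence

$$Q_0\{q_0<s\}\le s\big[P\{T<s/c\}+P\{U-T<s/c\}+P\{M-U<s/c\}\big]\le 3M\|h\|_\infty s^2/c.$$

The second quantity is at most $\int_0^{1/s}3y^2\,Q_0\{q_0<1/y\}\,dy$, and this integrand is bounded by the first part. □

## 3 Estimation of smooth functionals

### 3.1 The information lower bound

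Let $K:\mathcal F\to\mathbb R$ be the functional of interest. We add two conditions.

**(A3)** For some $\epsilon_0>0$, $h(t,u)=0$ whenever $u-t<\epsilon_0$. Moreover, for $x,x'\in[0,M]$,

$$\int_0^M\big\{|h(x,y)-h(x',y)|+|h(y,x)-h(y,x')|\big\}\,dy\le C|x-x'|.$$

**(A4)** There is a function $\kappa$ on $[0,M]$, with a Lipschitz derivative $k$, such that

$$K(F)-K(F_0)=\int\kappa\,d(F-F_0)+O(\|F-F_0\|_2^2),\qquad F\in\mathcal F.$$

Here $\|\cdot\|_2$ is the $L_2$-norm for Lebesgue measure.

**Remark 3.1.** Conditions (A1) to (A4) follow from those of Theorem 4.3 in GROENEBOOM (1995), where the observation times also range over $[0,M]$ (see equations (17) to (19) there). In the labels of that paper:

- (A1) follows from (M1), (S4) and (D2);
- (A2) follows from (M2), (S1) and (S2);
- (A3) follows from (S2), (S3) and (L1);
- (A4) follows from (S5), (L2) and (D1).

For the last two, recall that a continuous function with a bounded derivative outside a countable set is Lipschitz. Condition (A3) also allows $h$ to jump across the line $u-t=\epsilon_0$. No upper bound on $f_0$ is assumed.

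For $x,y\in[0,M]$ define

$$d_0(x)=\frac{F_0(x)\{1-F_0(x)\}}{h_1(x)\{1-F_0(x)\}+h_2(x)F_0(x)},\qquad J(x,y)=\frac{h(x,y)+h(y,x)}{|F_0(x)-F_0(y)|},$$

with $J(x,x)=0$. The integral equation of Geskus and Groeneboom, equation (19) in GROENEBOOM (1995), is

$$\phi(x)+d_0(x)\int_0^MJ(x,y)\{\phi(x)-\phi(y)\}\,dy=d_0(x)k(x).\tag{3}$$

The facts in this subsection go back to GESKUS AND GROENEBOOM (1996). We need the equation only at $F_0$, where they can be proved directly.

**Lemma 3.1.** *Under (A1) to (A4), equation (3) has a unique bounded measurable solution $\phi$. For some $L>0$ it satisfies*

$$\phi(0)=\phi(M)=0,\qquad|\phi(x)-\phi(x')|\le L|F_0(x)-F_0(x')|\quad\text{for all }x,x'\in[0,M].\tag{4}$$

**Proof:** Call a function *$F_0$-Lipschitz* if it satisfies the inequality in (4) for some $L$. By (A1), every Lipschitz function is $F_0$-Lipschitz. The property is preserved by sums, products, and quotients with a denominator bounded away from zero.

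By (A3), $h_1$ and $h_2$ are Lipschitz, so the denominator of $d_0$ is $F_0$-Lipschitz and in particular continuous. By (A2) it is positive on $[0,M]$; at the endpoints we use $h_2(0)=h_1(M)=0$. So $d_0$ is nonnegative and $F_0$-Lipschitz, and it vanishes at $0$ and $M$.

By (A1) and (A3), $J$ is unchanged if its denominator is replaced by $\max\{|F_0(x)-F_0(y)|,c\epsilon_0\}$. It follows that $J$ is bounded and that

$$\int_0^M|J(x,y)-J(x',y)|\,dy\le C|F_0(x)-F_0(x')|.$$

Thus $Jg=\int_0^M J(\cdot,y)g(y)\,dy$ is $F_0$-Lipschitz for every bounded measurable $g$. In particular, so is $j=J1\ge0$. Now rewrite (3) as

$$\phi=\frac{d_0}{1+d_0j}\,(k+J\phi).$$

As a function of $\phi$, the right-hand side is a contraction in the supremum norm, with constant $\max_{[0,M]}d_0j/(1+d_0j)<1$. It therefore has a unique fixed point. Every function in its range is $F_0$-Lipschitz and vanishes at $0$ and $M$. □

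As in equation (20) of GROENEBOOM (1995), put

$$\tilde\theta(t,u,\delta,\gamma)=-\delta\,\frac{\phi(t)}{F_0(t)}-\gamma\,\frac{\phi(u)-\phi(t)}{F_0(u)-F_0(t)}+\beta\,\frac{\phi(u)}{1-F_0(u)}.\tag{5}$$

Then $|\tilde\theta|\le L$ by (4), and $Q_0\tilde\theta=0$ by (2).

**Lemma 3.2.** *Under (A1) to (A4), for every $F\in\mathcal F$,*

$$Q_0\Big(\frac{q_F-q_0}{q_0}\Big)=0\qquad\text{and}\qquad Q_0\Big(\tilde\theta\,\frac{q_F-q_0}{q_0}\Big)=\int\kappa\,d(F-F_0).$$

**Proof:** The first identity follows from (1) and (2). With $D=F-F_0$, the same formulas show that the left-hand side of the second is

$$-\int\Big\{\frac{\phi(t)}{F_0(t)}D(t)+\frac{\phi(u)-\phi(t)}{F_0(u)-F_0(t)}\{D(u)-D(t)\}+\frac{\phi(u)}{1-F_0(u)}D(u)\Big\}\,dH(t,u).$$

The three quotients are bounded, so we may collect the coefficient of $D(x)$. Since $h_1/F_0+h_2/(1-F_0)=1/d_0$ on $(0,M)$, equation (3) gives

$$-\int_0^MD(x)\Big\{\frac{\phi(x)}{d_0(x)}+\int_0^MJ(x,y)\{\phi(x)-\phi(y)\}\,dy\Big\}\,dx=-\int_0^MD(x)k(x)\,dx.$$

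This equals $\int\kappa\,d(F-F_0)$, by Fubini's theorem applied to $\kappa(y)=\kappa(M)-\int_y^Mk(x)\,dx$. □

**Remark 3.2.** By (4), $\phi(x)=\int_x^Ma\,dF_0$ for a bounded function $a$ with $\int a\,dF_0=0$. Formula (5) says that $\tilde\theta=E\{a(X)\mid T,U,\delta,\gamma\}$, so $\tilde\theta$ is a score. Taking for $F$ the point mass at $x$ in Lemma 3.2 gives $E\{\tilde\theta\mid X=x\}=\kappa(x)-\int\kappa\,dF_0$. A score satisfying this equation is the canonical gradient (VAN DER VAART (1991)), so $Q_0\tilde\theta^2$ is the information lower bound. This interpretation is not used in the proof below.

### 3.2 Asymptotic efficiency of the NPMLE

The next lemma is the usual Bernstein–Chernoff bound for intervals, integrated over level sets.

**Lemma 3.3.** *Let $V$ and $S$ be nonrandom measurable functions of one observation, with values in $[0,1]$ and $[0,M]$ respectively, and let $S$ have a continuous distribution. With probability at least $1-2/n$, the inequality*

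$$\big|(Q_n-Q_0)(Vg(S))\big|\le Q_0\big(V^2|g(S)|\big)+\frac{6\log n+8}{n}$$

*holds simultaneously for all $g=A-B$ with $A,B:[0,M]\to[0,2]$ nondecreasing.*

**Proof:** For an interval $I$ let $f_I=V1_I(S)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Q_0e^{\pm f_I}\le\exp(\pm Q_0f_I+Q_0f_I^2)$. Markov's inequality, applied to $\exp(\pm nQ_nf_I)$, shows that

$$|(Q_n-Q_0)f_I|\le Q_0f_I^2+\frac{3\log n}{n}\tag{6}$$

except with probability at most $2n^{-3}$.

Divide $[0,M]$ into $n$ consecutive cells, each containing $S$ with probability $1/n$. At most $n^2$ nonempty intervals are unions of cells, so with probability at least $1-2/n$ they all satisfy (6). Any interval $I$ lies between two intervals $I'\subset I\subset I''$ that are unions of cells and differ by at most two cells ($I'$ may be empty). Since $f_{I'}\le f_I\le f_{I''}$, on the same event

$$|(Q_n-Q_0)f_I|\le Q_0f_I^2+\frac{3\log n+4}{n}\qquad\text{for all intervals }I.\tag{7}$$

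For each $\alpha\in[0,2]$, monotonicity gives $1_{\{A>\alpha\}}-1_{\{B>\alpha\}}=\pm1_{I_\alpha}$ for an interval $I_\alpha$, possibly empty. Moreover,

$$g=\int_0^2\big(1_{\{A>\alpha\}}-1_{\{B>\alpha\}}\big)\,d\alpha,\qquad|g|=\int_0^21_{I_\alpha}\,d\alpha.$$

Integrating (7) with $I=I_\alpha$ over $\alpha$ proves the lemma. □

We can now prove the theorem.

**Theorem 3.1.** *Let (A1) to (A4) be satisfied, and let $\tilde\theta$ be given by (5). Then*

$$K(\hat F_n)-K(F_0)=(Q_n-Q_0)\tilde\theta+O_p\big((n^{-1}\log n)^{4/7}\big).\tag{8}$$

*In particular,*

$$\sqrt n\,\{K(\hat F_n)-K(F_0)\}\xrightarrow{\mathcal D}N\big(0,Q_0\tilde\theta^2\big),\qquad n\to\infty.$$

**Proof:** Put

$$D=\hat F_n-F_0,\qquad\|D\|_H^2=\int\{D(t)^2+D(u)^2\}\,dH(t,u),$$

$$\tau=(n^{-1}\log n)^{2/7},\qquad\chi=1_{\{q_0\ge\tau\}}.$$

We take $n\ge2$ so large that $\tau\le4/9$.

**I. Two fixed competitors.** Let $\lambda$ be either of the numbers $\pm1/(2L)$. By (4), $G=F_0-\lambda\phi$ belongs to $\mathcal F$. By (1) and (5), $q_G=wq_0$, where

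$$w=1+\lambda\tilde\theta\in[\tfrac12,\tfrac32].$$

Proposition 1 therefore gives

$$Q_n(wq_0/\hat q)\le1.\tag{9}$$

**II. Removing the estimator from the denominator.** Put

$$r=\hat q-q_0,\qquad\rho=\frac{r-(1-\gamma)r^2}{q_0}.$$

At the observations we have $0<\hat q\le1$, and hence

$$\frac{q_0}{\hat q}=1-\frac r{q_0}+\frac{r^2}{q_0\hat q}\ge1-\rho.$$

We use this bound where $\chi=1$, and the bound $q_0/\hat q\ge0$ where $\chi=0$. Then (9) yields $Q_n\{w\chi(1-\rho)\}\le1$. Since $Q_nw=1+\lambda Q_n\tilde\theta$, we obtain

$$\lambda Q_n\tilde\theta\le Q_n(w\chi\rho)+\tfrac32Q_n(1-\chi).\tag{10}$$

**III. The integral under $Q_0$.** By Lemma 3.2, $Q_0(wr/q_0)=\lambda\int\kappa\,dD$. By (1) and (2), $Q_0\{(1-\gamma)r^2/q_0\}=\|D\|_H^2$. As $w\ge\frac12$, it follows that

$$Q_0(w\rho)\le\lambda\int\kappa\,dD-\tfrac12\|D\|_H^2.$$

Furthermore, $\rho\ge-2$. Indeed, if $r\ge0$ then $r^2\le r$, and if $r<0$ then $r^2\le|r|\le q_0$. So $w\chi\rho\le w\rho+3(1-\chi)$, and Lemma 2.1 gives

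$$Q_0(w\chi\rho)\le\lambda\int\kappa\,dD-\tfrac12\|D\|_H^2+C\tau^2.\tag{11}$$

**IV. The fluctuation.** By (1),

$$q_0\rho=\delta\{D(t)-D(t)^2\}+\gamma\{D(u)-D(t)\}-\beta\{D(u)+D(u)^2\}.$$

So $w\chi\rho$ is a sum of six terms $\pm Yg(S)$. Here $S$ is $T$ or $U$, the function $g$ is $D$ or $D^2$, and $Y$ is $w\chi/q_0$ multiplied by one of $\delta,\gamma,\beta$. Both choices of $g$ satisfy $|g|\le|D|$, and both have the form required in Lemma 3.3, since

$$D=\hat F_n-F_0,\qquad D^2=(\hat F_n^2+F_0^2)-2\hat F_nF_0.$$

The function $V=\tau^{3/2}Y$ is nonrandom, and $0\le V\le\frac32\tau^{1/2}\le1$. Counting both signs of $\lambda$, there are eight pairs $(V,S)$. Apply Lemma 3.3 to each, divide by $\tau^{3/2}$, and use $n^{-1}\log n=\tau^{7/2}$. With probability at least $1-16/n$, all the terms then satisfy

$$|(Q_n-Q_0)(Yg(S))|\le\tau^{3/2}Q_0\big(Y^2|D(S)|\big)+C\tau^2.$$

We have $Q_0Y^3\le C/\tau$ by Lemma 2.1, and $Q_0\{YD(S)^2\}\le\frac32\|D\|_H^2$ by (2). By the Cauchy–Schwarz inequality, $Q_0(Y^2|D(S)|)\le C\tau^{-1/2}\|D\|_H$. Thus, on the same event,

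$$|(Q_n-Q_0)(w\chi\rho)|\le C\tau\|D\|_H+C\tau^2\le\tfrac14\|D\|_H^2+C'\tau^2.\tag{12}$$

**V. Conclusion.** On that event, (10), (11) and (12) hold for both signs of $\lambda$. Combining them gives

$$\frac1{2L}\Big|Q_n\tilde\theta-\int\kappa\,d(\hat F_n-F_0)\Big|+\frac14\|\hat F_n-F_0\|_H^2\le C\tau^2+\tfrac32Q_n(1-\chi).\tag{13}$$

The right-hand side has expectation $O(\tau^2)$ by Lemma 2.1. So both terms on the left are $O_p(\tau^2)$. By (A2), $\|D\|_2^2\le C\|D\|_H^2$. Condition (A4) and $Q_0\tilde\theta=0$ now give (8). Finally, $\sqrt n\,\tau^2\to0$ and $\tilde\theta$ is bounded, so the central limit theorem gives the limit distribution. □

**Remark 3.3.** Inequality (13) yields $\|\hat F_n-F_0\|_2=O_p((n^{-1}\log n)^{2/7})$. This is weaker than the rate $n^{-1/3}$ in GESKUS AND GROENEBOOM (1997), but efficiency requires only $o_p(n^{-1/4})$.

**Remark 3.4.** Condition (A3), and with it the separation of the observation times, was used only in Lemma 3.1. The conclusion of Theorem 3.1 therefore holds under (A1), (A2) and (A4) whenever (3) has a solution satisfying (4). We do not prove that such a solution exists when the observation times can be arbitrarily close.
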